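# An elementary proof of the asymptotic representation of a conditional joint distribution estimator under right censoring

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bouezmarni, Camirand Lemyre and El Ghouch (2019) use inverse probability weighting to estimate the joint distribution of $(Y_1,Y_2)$ given a covariate when $Y_1$ is right censored. Their main theorem expands this estimator uniformly as a weighted sum of independent terms. We prove it from one exact identity, Hoeffding's inequality and two variance computations. We assume a fixed design, conditionally independent censoring, distribution functions with bounded derivatives, and local weights with controlled absolute moments. Time is restricted to a compact interval on which the probability of being at risk is positive. The two bandwidths satisfy $h=O(g)$, $nh\to\infty$ and $nhg^6\to0$, which is less than was originally required, and the remainder comes with a rate. We also correct a misprint in the original statement and supply a deterministic term that is needed when the weights do not sum to one.

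**MSC 2020 subject classifications:** Primary 62G20; secondary 62N01.

**Keywords and phrases:** Asymptotic representation, Beran's estimator, conditional copula, Duhamel equation, inverse probability weighting.

## 1. Introduction

The way in which two responses $Y_1$ and $Y_2$ depend on each other may change with a covariate $X$. Let $F_x$ be their joint distribution function given $X=x$, with continuous margins $F_{1x}$ and $F_{2x}$. Their dependence at $x$ is then summarized by the conditional copula

$$
\mathcal C_x(u_1,u_2)=F_x\{F_{1x}^{-1}(u_1),F_{2x}^{-1}(u_2)\}.
$$

Conditional copulas were modeled in [14] and estimated by kernel methods from complete data in [7] and [20]. For censored data without a covariate, see [10]. Bouezmarni, Camirand Lemyre and El Ghouch [4] treated the case where a covariate is present and $Y_1$ is right censored. Their limit theory rests on their Theorem 3.1, a uniform linear representation of an estimator of $F_x$. For Kaplan–Meier integrals without smoothing, a representation of this type was obtained in [16].

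The difficulty is that the censoring distribution is estimated from the same data, by Beran's estimator [2]. The proof in [4] has two parts. One establishes the asymptotic equicontinuity of a process indexed by $(y_1,y_2)$ and by all monotone candidates for the censoring distribution, using entropy results from [17]. The other adapts the uniform rate and the almost sure representation of Beran's estimator from [18] and [19].

The usual shorter route to such results is the functional delta method [8, 9], which is applied to kernel-weighted product-limit estimators in [3]. Here it would require a functional central limit theorem for a bivariate weighted empirical process, and the differentiability of product integration and of Stieltjes integration. It would also require a separate treatment of the bias, because the conditions of [4] allow the normalized bias to diverge.

In this work, we give a proof that uses none of these tools and no martingale theory. We write the whole remainder exactly as one integral $\int a_y\,d\widehat M$, where the integrator $\widehat M$ does not depend on $y=(y_1,y_2)$. The increments of $a_y$ and of $\widehat M$ are bounded by the same random measure $\nu$. Replacing the integral by a Riemann sum over intervals $I_k$ therefore gives, up to a constant, the bound

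$$
\sup_y\|a_y\|\sum_k|\widehat M(I_k)|+\sum_k\nu(I_k)^2 .
$$

Both sums are free of $y$, and their fluctuations are controlled by variances. A crude uniform bound on $a_y$ finishes the proof. The only probabilistic result quoted is Hoeffding's inequality [11].

Several ingredients are classical. Our identity is the Duhamel equation of [9], followed by an exchange of summation and integration. Writing the effect of estimated censoring weights as an integral against a compensated censoring process is standard; see [15], [1] and [13]. Step-function approximations of such remainders go back to [5] and [8]. Partitions that are refined with the sample size are used in [12], together with exponential bounds on oscillations. What we add is the single exact remainder and its domination by $\nu$, which make any estimate of a modulus of continuity unnecessary.

Section 2 recalls the estimator. Section 3 states the result and compares it with the printed statement in [4], and Section 4 discusses its scope. The assumptions are listed in Appendix A and the proofs are in Appendices B and C. Appendices D and E contain two elementary lemmas and one computation.

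## 2. The inverse-probability-of-censoring estimator of $F_x$

Let $Y_1$ and the censoring time $C$ be positive, and let $C$ be independent of $(Y_1,Y_2)$ given $X$. Put $T=\min(Y_1,C)$ and $\delta=\mathbb I(Y_1\le C)$. We observe independent vectors $(T_i,Y_{2i},\delta_i)$, $1\le i\le n$. The $i$th has the law of $(T,Y_2,\delta)$ given $X=x_i$, where the design points $x_i$ are nonrandom.

Given $X=z$, let $G_z$ and $H_{1z}$ be the distribution functions of $C$ and $T$, and let

$$
H^u_z(t,y_2)=\mathbb P(T\le t,\,Y_2\le y_2,\,\delta=1\mid X=z),\qquad
H^c_{1z}(t)=\mathbb P(T\le t,\,\delta=0\mid X=z).
$$

Fix $x$ and $\tau>0$ with $H_{1x}(\tau)<1$, and put $\mathcal T=[0,\tau]\times\mathbb R$. Every time horizon allowed in [4] has this property. Write

$$
S=1-G_x,\qquad R=1-H_{1x}=(1-F_{1x})S,\qquad \Lambda=-\log S .
$$

Our assumptions make these functions Lipschitz on $[0,\tau]$. Conditional independence then gives

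$$
H^c_{1x}(t)=\int_0^tR\,d\Lambda,\qquad
F_x(y)=\int_0^{y_1}\frac{H^u_x(dt,y_2)}{S(t)}. \tag{2.1}
$$

Here and below, $\int_0^t$ means integration over $(0,t]$.

Let $w_i=w_{ni}(x,h)$ and $v_i=w_{ni}(x,g)$ be nonrandom smoothing weights with bandwidths $h$ and $g$. Define

$$
\widehat H^u(t,y_2)=\sum_iw_i\,\mathbb I(T_i\le t,\,Y_{2i}\le y_2,\,\delta_i=1),
$$

$$
\widehat H^c(t)=\sum_iv_i\,\mathbb I(T_i\le t,\,\delta_i=0),\qquad
\widehat R(t)=1-\sum_iv_i\,\mathbb I(T_i\le t).
$$

Beran's estimator of $S$ and the estimator of $F_x$ proposed in [4] are

$$
\widehat S(t)=\prod_{i:\,T_i\le t,\ \delta_i=0}\Big\{1-\frac{v_i}{\widehat R(T_i-)}\Big\},\qquad
\widehat F_x(y)=\sum_i\frac{w_i\delta_i}{\widehat S(T_i)}\,\mathbb I(T_i\le y_1,\,Y_{2i}\le y_2).
$$

## 3. Main theoretical results

### 3.1. Asymptotic representation of $\widehat F_x$

For $y\in\mathcal T$ and $s,t\in[0,\tau]$, put

$$
D_y(s)=\mathbb P(s\le Y_1\le y_1,\,Y_2\le y_2\mid X=x),\qquad
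M_i(t)=\mathbb I(T_i\le t,\,\delta_i=0)-\int_0^t\mathbb I(T_i>s)\,d\Lambda(s).
$$

Thus $D_y(s)=F_x(y_1,y_2)-F_x(s,y_2)$ for $s\le y_1$, and $D_y(s)=0$ for $s>y_1$. The terms of the representation are

$$
\mathcal J^{(1)}_i(y)=\frac{\delta_i\,\mathbb I(T_i\le y_1,\,Y_{2i}\le y_2)}{S(T_i)}-F_x(y),\qquad
\mathcal J^{(2)}_i(y)=\int_0^\tau\frac{D_y}{R}\,dM_i .
$$

Appendix E puts $\mathcal J_i^{(2)}$ in the form used in [4]. We also need the deterministic function

$$
c_n(y)=\Big(\sum_iw_i-1\Big)F_x(y)+\Big(\sum_iv_i-1\Big)\int_0^\tau\frac{D_y}{R}\,d\Lambda ,
$$

which is zero when both sets of weights sum to one. From now on, $N=nh$.

**Theorem 3.1.** *Suppose that $h=O(g)$, $N\to\infty$ and $Ng^6\to0$, and that Assumptions (A1)–(A3) and (B1)–(B3) of Appendix A hold. Then*

$$
\sqrt N\,\{\widehat F_x(y)-F_x(y)\}
=\sqrt N\sum_{i=1}^n\big\{w_i\mathcal J^{(1)}_i(y)+v_i\mathcal J^{(2)}_i(y)\big\}+\sqrt N\,c_n(y)+r_n(y), \tag{3.1}
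$$

*where*

$$
\sup_{y\in\mathcal T}|r_n(y)|=O_{\mathbb P}\big(N^{-1/6}\sqrt{\log N}+N^{1/3}g^2\big)=o_{\mathbb P}(1).
$$

### 3.2. The representation under the original conditions

The conditions of [4] named in the next statement are recalled in Appendix A.

**Corollary 3.2.** *Suppose that $h=O(g)$ and $ng^5=O(\log n)$. Let the weights be nonnegative and satisfy $W_1$–$W_6$ for both bandwidths. Let $(\mathcal C_1)$–$(\mathcal C_3)$ and $(\mathcal C_5)$ hold with bounded derivatives. Then (3.1) holds with $\sup_{\mathcal T}|r_n|=o_{\mathbb P}(1)$. If $\sum_iw_i$ and $\sum_iv_i$ are both $1+o(N^{-1/2})$, the term $\sqrt N c_n$ may be omitted.*

**Remark 3.3.** Corollary 3.2 is Theorem 3.1 of [4], with fewer conditions on the bandwidths and on the derivatives. The printed statement has to be corrected in two places, and two conventions of its proof have to be made explicit.

1. The last factor in the printed definition of $\mathcal J^{(2)}$ is misprinted. We use the function that is actually derived in Appendix B.2 of [4]; see Appendix E below.

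2. The printed statement omits $c_n$, although $W_6$ only gives $\sum_iw_i=1+O(N^{-1/2})$. The term cannot be dropped under that condition. Suppose that there is no censoring before $\tau$, so that $\mathcal J_i^{(2)}=0$, $r_n=0$ and $c_n=(\sum_iw_i-1)F_x$. Multiplying normalized weights by $1+N^{-1/2}$ preserves $W_1$–$W_6$ and gives $\sqrt Nc_n=F_x$. For Nadaraya–Watson and local linear weights, $c_n=0$.

3. The proof in [4] treats the weights as nonnegative. It needs $1-\widehat S$ to be nondecreasing, and $W_5$ locates only the positive weights. Our Theorem 3.1 also allows negative weights, subject to (B1)–(B3).

4. The derivatives in [4] are assumed continuous on a set that is unbounded in $y_2$. They are used as bounded functions, for instance in Appendices B.2 and D.2 of that paper. We state the boundedness as an assumption.

## 4. Conclusion and discussion

For a fixed $x$ and a fixed horizon $\tau$ with $H_{1x}(\tau)<1$, the linearization of $\widehat F_x$ follows from an exact identity and a Riemann sum. The representation of Beran's estimator is never needed as an intermediate step.

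The rate in Theorem 3.1 is in probability, and we do not claim that it is optimal. The Gaussian limits in Corollary 3.3 and Proposition 3.5 of [4] require, in addition, the weak convergence of the linear term. We have not revisited that step.

## Appendix A. Assumptions

### Appendix A.1. (Sub-)distribution functions

There are an open interval $V$ containing $x$ and a constant $L$ such that the following hold for all $z\in V$.

**(A1)** $F_{1z}$ and $G_z$ are $L$-Lipschitz on $[0,\tau]$, and $F_z(\tau,\cdot)$ is continuous.

**(A2)** The first two derivatives in $z$ of $H^u_z(t,y_2)$ and of $H^c_{1z}(t)$ exist and are bounded in absolute value by $L$, for all $(t,y_2)\in\mathcal T$.

**(A3)** The total variation of $H^c_{1z}-H^c_{1x}$ on $[0,\tau]$ is at most $L|z-x|$.

The conditions of [4] are imposed on $F_z$, $H_z^u$, $H^c_{1z}$, $G_z$ and the distribution function of $(T,Y_2)$, for $z$ near $x$ and on a set containing $\mathcal T$. Conditions $(\mathcal C_1)$, $(\mathcal C_2)$, $(\mathcal C_3)$ and $(\mathcal C_5)$ ask for continuous derivatives $\partial_z$, $\partial_{y_j}$, $\partial_z^2$ and $\partial_z\partial_{y_j}$, respectively. We do not use $(\mathcal C_4)$ or $(\mathcal C_6)$.

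### Appendix A.2. Weight functions

The following hold both for $u_i=w_i$ and for $u_i=v_i$.

**(B1)** For large $n$, $u_i=0$ whenever $x_i\notin V$.

**(B2)** $\sum_i|u_i|=O(1)$ and $\sum_iu_i^2=O(N^{-1})$.

**(B3)** $\big|\sum_iu_i-1\big|+\big|\sum_iu_i(x_i-x)\big|+\sum_i|u_i|(x_i-x)^2=O(g^2+N^{-1/2})$.

For a bandwidth $b$ and $u_i=w_{ni}(x,b)\ge0$, the conditions of [4] are as follows, with constants $K_2\ge0$ and $K_3,K_4>0$.

- $W_1$: $\max_iu_i=o\{(nb)^{-1/2}\}$.
- $W_2$: $\sum_iu_i(x_i-x)=K_2b^2+o\{(nb)^{-1/2}\}$.
- $W_3$: $\sum_iu_i(x_i-x)^2=K_3b^2+o\{(nb)^{-1/2}\}$.
- $W_4$: $nb\sum_iu_i^2\to K_4$.
- $W_5$: the diameter of $\{x_i:u_i>0\}$ tends to zero.
- $W_6$: $\sum_iu_i=1+O\{(nb)^{-1/2}\}$.

## Appendix B. Proof of Theorem 3.1

We write $\|\cdot\|$ for the supremum norm on $[0,\tau]$ or on $\mathcal T$. If $A$ is right-continuous and of bounded variation, $A(I)$ is the mass that $dA$ gives to the interval $I$. The letter $\kappa$ denotes nonrandom constants that do not depend on $n$ or $y$. Put

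$$
\epsilon_n=g^2+(N^{-1}\log N)^{1/2}.
$$

Since $Ng^6\to0$, we have $\epsilon_n=o(N^{-1/3})$. The goal is to show that $\|r_n\|=O_{\mathbb P}(N^{1/3}\epsilon_n)$.

Take $n$ large and discard the observations with $w_i=v_i=0$. By (A1) and (B1), the remaining ones satisfy

$$
\mathbb P(T_i\in I)\le2L\,|I|\qquad\text{for every interval }I\subset[0,\tau]. \tag{B.1}
$$

In particular, there are almost surely no ties in $[0,\tau]$. Lemma D.1 gives

$$
\|\widehat H^u-H^u_x\|+\|\widehat H^c-H^c_{1x}\|+\|\widehat R-R\|=O_{\mathbb P}(\epsilon_n). \tag{B.2}
$$

Hence, with probability tending to one, $\widehat R\ge R(\tau)/2>0$ on $[0,\tau]$. The pathwise statements below are made on this event, while all expectations are unconditional.

### Appendix B.1. Exact form of the remainder

Define

$$
\widehat M(t)=\widehat H^c(t)-\int_0^t\widehat R\,d\Lambda,\qquad
\rho(t)=\frac{S(t)}{\widehat S(t)},\qquad
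\phi(t)=\frac{\rho(t)}{\widehat R(t-)} .
$$

Each factor of $\widehat S$ equals $\widehat R(T_i)/\widehat R(T_i-)$ and is therefore positive. At a censored time $T_i$ we have $\rho(T_i-)=\rho(T_i)\{1-v_i/\widehat R(T_i-)\}$, so $\rho$ jumps by $v_i\phi(T_i)$. Between censored times, $d\rho=-\rho\,d\Lambda=-\phi\widehat R\,d\Lambda$. As $\rho(0)=1$,

$$
\rho(t)=1+\int_0^t\phi\,d\widehat M. \tag{B.3}
$$

Next, let

$$
\widehat D_y(s)=\sum_i\frac{w_i\delta_i}{S(T_i)}\,\mathbb I(s\le T_i\le y_1,\,Y_{2i}\le y_2).
$$

Multiplying the $i$th term of $\widehat D_y(0)$ by $\rho(T_i)$ gives the $i$th term of $\widehat F_x(y)$. Insert (B.3) and exchange the finite sum with the integral to obtain

$$
\widehat F_x(y)=\widehat D_y(0)+\int_0^\tau\phi\,\widehat D_y\,d\widehat M .
$$

Directly from the definitions,

$$
\widehat D_y(0)-F_x(y)=\sum_iw_i\mathcal J^{(1)}_i(y)+\Big(\sum_iw_i-1\Big)F_x(y),\qquad
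\widehat M=\sum_iv_iM_i+\Big(\sum_iv_i-1\Big)\Lambda .
$$

Comparing with (3.1), we find that the remainder is exactly

$$
r_n(y)=\sqrt N\int_0^\tau a_y\,d\widehat M,\qquad\text{where}\quad a_y=\phi\,\widehat D_y-\frac{D_y}{R}. \tag{B.4}
$$

### Appendix B.2. Bounds on the integrand

Let $\nu$ be Lebesgue measure on $[0,\tau]$ plus a mass $|w_i|+|v_i|$ at each $T_i\le\tau$. By (B2), its total mass is at most $\kappa$. Call a function $f$ *controlled* if

$$
\|f\|\le\kappa\qquad\text{and}\qquad|f(t)-f(s)|\le\kappa\,\nu([s,t])\quad\text{for }0\le s\le t\le\tau .
$$

This property is preserved by sums, products and exponentials. It is also preserved by reciprocals of functions that are bounded below by a positive constant.

The functions $S$, $R$ and $D_y$ are controlled by (A1). So are the step functions $\widehat R(\cdot-)$, $\widehat D_y$ and $\log\widehat S$, which change only at the $T_i$, by at most $\kappa(|w_i|+|v_i|)$. For the last of these, note that

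$$
|\log\widehat R(T_i)-\log\widehat R(T_i-)|\le2|v_i|/R(\tau).
$$

It follows that $1/S$, $\phi$ and $a_y$ are controlled, with constants free of $y$.

Controlled functions have total variation at most $\kappa$, so Lemma D.2 applies to them. By (2.1),

$$
\widehat M(t)=\{\widehat H^c(t)-H^c_{1x}(t)\}-\int_0^t(\widehat R-R)\,d\Lambda, \tag{B.5}
$$

$$
\widehat D_y(s)-D_y(s)=\int_{[s,y_1]}\frac{(\widehat H^u-H^u_x)(dt,y_2)}{S(t)} .
$$

Applying Lemma D.2 to (B.3) and to the last display gives

$$
\|\rho-1\|\le\kappa\|\widehat M\|,\qquad
\sup_y\|\widehat D_y-D_y\|\le\kappa\|\widehat H^u-H^u_x\| .
$$

Both bounds are $O_{\mathbb P}(\epsilon_n)$ by (B.2) and (B.5). Since $a_y=\rho\,\widehat D_y/\widehat R(\cdot-)-D_y/R$, with bounded numerators and denominators at least $R(\tau)/2$, we conclude that

$$
\sup_y\|a_y\|=O_{\mathbb P}(\epsilon_n). \tag{B.6}
$$

### Appendix B.3. Asymptotic negligibility of the remainder

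Split $(0,\tau]$ into $m=\lceil N^{2/3}\rceil$ intervals $I_k=(t_{k-1},t_k]$ of equal length. On $I_k$ we have $|a_y-a_y(t_k)|\le\kappa\nu(I_k)$, because $a_y$ is controlled. The total variation of $\widehat M$ on $I_k$ is at most $\kappa\nu(I_k)$, because $\widehat R$ is bounded and $\Lambda$ is Lipschitz. Therefore

$$
\sup_y\Big|\int_0^\tau a_y\,d\widehat M\Big|\le\sup_y\|a_y\|\sum_{k=1}^m|\widehat M(I_k)|+\kappa\sum_{k=1}^m\nu(I_k)^2. \tag{B.7}
$$

Consider the last sum. By (B.1) and (B2), $\mathrm E\,\nu(I_k)\le\kappa/m$. By independence,

$$
\operatorname{var}\nu(I_k)\le\sum_i(|w_i|+|v_i|)^2\,\mathbb P(T_i\in I_k).
$$

The $I_k$ are disjoint, so

$$
\mathrm E\sum_k\nu(I_k)^2\le\frac{\kappa}{m}+\sum_i(|w_i|+|v_i|)^2=O(N^{-2/3}). \tag{B.8}
$$

For the other sum, let $\mathrm{TV}$ denote total variation on $[0,\tau]$. Then (B.5) gives

$$
\sum_k|\widehat M(I_k)|\le\sum_k|\widehat H^c(I_k)-\mathrm E\widehat H^c(I_k)|+\mathrm{TV}(\mathrm E\widehat H^c-H^c_{1x})+\Lambda(\tau)\|\widehat R-R\| .
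$$

By the Cauchy–Schwarz inequality and the same variance bound, the first term has expectation at most

$$
\Big\{m\sum_k\operatorname{var}\widehat H^c(I_k)\Big\}^{1/2}\le\Big(m\sum_iv_i^2\Big)^{1/2}=O(N^{-1/6}).
$$

By (A3), (B1)–(B3) and Cauchy–Schwarz again, the second term is at most

$$
L\sum_i|v_i|\,|x_i-x|+\Big|\sum_iv_i-1\Big|=O(\epsilon_n^{1/2})=o(N^{-1/6}).
$$

The third term is $O_{\mathbb P}(\epsilon_n)$ by (B.2). Hence $\sum_k|\widehat M(I_k)|=O_{\mathbb P}(N^{-1/6})$.

Combining this with (B.4) and (B.6)–(B.8),

$$
\|r_n\|=\sqrt N\;O_{\mathbb P}\big(\epsilon_nN^{-1/6}+N^{-2/3}\big)=O_{\mathbb P}(N^{1/3}\epsilon_n).
$$

This proves Theorem 3.1. ∎

## Appendix C. Proof of Corollary 3.2

We check the hypotheses of Theorem 3.1. Assumption (A1) follows from $(\mathcal C_2)$, letting $y_2\to\infty$ to treat $F_{1z}$. Assumption (A2) follows from $(\mathcal C_1)$ and $(\mathcal C_3)$. By $(\mathcal C_5)$, the density of $H^c_{1z}$ is Lipschitz in $z$ uniformly on $[0,\tau]$, which gives (A3).

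From $ng^5=O(\log n)$ and $h=O(g)$, we get $g\to0$ and $Ng^6=O(g^2\log n)\to0$. By $W_1$, $W_4$ and $W_6$,

$$
K_4+o(1)=N\sum_iw_i^2\le\big(\sqrt N\max_iw_i\big)\Big(\sqrt N\sum_iw_i\Big)=o(1)\{\sqrt N+O(1)\}.
$$

As $K_4>0$, this forces $N\to\infty$.

Both bandwidths $b$ satisfy $b=O(g)$ and $(nb)^{-1}=O(N^{-1})$. Since the weights are nonnegative, (B2) and (B3) follow from $W_2$–$W_4$ and $W_6$. In particular, $\sum_iu_i\to1$ and $\sum_iu_i(x_i-x)^2\to0$. Some design point with positive weight is therefore within $o(1)$ of $x$. By $W_5$ all such points are, which is (B1).

The final assertion holds because $F_x(y)$ and $\int_0^\tau(D_y/R)\,d\Lambda$ are bounded on $\mathcal T$. ∎

## Appendix D. Auxiliary lemmas

The first lemma is the usual Glivenko–Cantelli argument with a rate. A related inequality for weighted empirical distribution functions is given in [6].

**Lemma D.1.** *If $N\to\infty$ and (A1), (A2) and (B1)–(B3) hold, then (B.2) holds.*

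*Proof.* Let $(u_i)$ be either set of weights, and put

$$
U(t,y_2)=\sum_iu_i\,\mathbb I(T_i\le t,\,Y_{2i}\le y_2,\,\delta_i=1).
$$

Taylor's formula in $z$ and (A2) give

$$
\|\mathrm EU-H^u_x\|\le\Big|\sum_iu_i-1\Big|+L\Big|\sum_iu_i(x_i-x)\Big|+\frac L2\sum_i|u_i|(x_i-x)^2=O(\epsilon_n).
$$

To bound $U-\mathrm EU$, we treat the positive and negative weights separately, so we may assume $u_i\ge0$. Then $U$ and $\mathrm EU$ are nondecreasing in each argument. The margins $\mathrm EU(\cdot,\infty)$ and $\mathrm EU(\tau,\cdot)$ are continuous and have mass $O(1)$.

Choose $O(N)$ points in each of $[0,\tau]$ and $[-\infty,\infty]$, including the endpoints, so that the corresponding margin increases by at most $1/N$ between neighbors. By monotonicity, $\|U-\mathrm EU\|$ is at most $2/N$ plus the maximum of $|U-\mathrm EU|$ over the resulting grid of $O(N^2)$ points.

Hoeffding's inequality [11, Theorem 2] states that, for independent $\xi_i\in[0,u_i]$ and $\lambda>0$,

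$$
\mathbb P\Big\{\Big|\sum_i(\xi_i-\mathrm E\xi_i)\Big|>\lambda\Big\}\le2\exp\Big(-2\lambda^2\Big/\sum_iu_i^2\Big).
$$

Take $\lambda^2=2(\log N)\sum_iu_i^2$, which is $O(\epsilon_n^2)$. The probability that $|U-\mathrm EU|>\lambda$ somewhere on the grid is then $O(N^2\cdot N^{-4})$. Hence $\|U-H^u_x\|=O_{\mathbb P}(\epsilon_n)$.

The choice $u_i=w_i$ gives the bound for $\widehat H^u$. The same argument, with $\delta_i=0$ and without the variable $y_2$, gives the bound for $\widehat H^c$. Finally, for $u_i=v_i$ we have $1-\widehat R=U(\cdot,\infty)+\widehat H^c$, which gives the bound for $\widehat R$. ∎

**Lemma D.2.** *Let $f$ and $A$ have bounded variation on $[0,\tau]$, with $A$ right-continuous and $A(0)=0$. For every interval $I\subset[0,\tau]$,*

$$
\Big|\int_If\,dA\Big|\le2\{\|f\|+\mathrm{TV}(f)\}\,\|A\| .
$$

*Proof.* Every interval $J$ satisfies $|A(J)|\le2\|A\|$. Write $f=f(0)+f_1-f_2$, where the $f_j$ are nonnegative and nondecreasing and $f_1(\tau)+f_2(\tau)=\mathrm{TV}(f)$. By Fubini's theorem,

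$$
\int_If_j\,dA=\int_0^{f_j(\tau)}A(I\cap\{f_j>r\})\,dr .
$$

Each set $I\cap\{f_j>r\}$ is an interval, and the bound follows. ∎

## Appendix E. Auxiliary computations

We identify $\mathcal J_i^{(2)}$ with the corresponding term of [4]. Put $E_i(s)=\mathbb I(T_i\le s,\,\delta_i=0)-H^c_{1x}(s)$. By (2.1),

$$
dM_i(s)=dE_i(s)+\frac{\mathbb I(T_i\le s)-H_{1x}(s)}{R(s)}\,dH^c_{1x}(s).
$$

Integrate $(D_y/R)\,dE_i$ by parts over $(0,y_1]$. The boundary terms vanish because $E_i(0)=0$ and $D_y(y_1)=0$. With the superscript $[1]$ denoting the derivative in the time variable, we obtain

$$
\begin{aligned}
\mathcal J^{(2)}_i(y)={}&\int_0^{y_1}\frac{\mathbb I(T_i\le s)-H_{1x}(s)}{\{1-H_{1x}(s)\}^2}\,D_y(s)\,dH^c_{1x}(s)\\
&+\int_0^{y_1}\frac{E_i(s)}{1-H_{1x}(s)}\Big\{F_x^{[1]}(s,y_2)-\frac{D_y(s)H^{[1]}_{1x}(s)}{1-H_{1x}(s)}\Big\}\,ds .
\end{aligned}
$$

This is the formula in Section 3.1 of [4], except that the last factor is printed there with $F_x^{[1]}(y_1,y_2)$, $H_x^{u[1]}(s,y_2)$ and $H_x(s)$ in place of $F_x^{[1]}(s,y_2)$, $H_{1x}^{[1]}(s)$ and $H_{1x}(s)$. The factor appears in the correct form in Corollary 3.3(b) and Proposition 3.5(b) of [4].

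Our form is also the one used in the original proof. The same integration by parts shows that the function $\chi_{ix}$ in equation (B.8) of [4] is $\chi_{ix}(t)=S(t)\int_0^t dM_i/R$. That proof takes $\mathcal J_i^{(2)}(y)$ to be $\int_0^{y_1}\{\chi_{ix}(t)/S(t)\}\,F_x(dt,y_2)$. By Fubini's theorem, this equals $\int_0^\tau(D_y/R)\,dM_i$.
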